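# A Short Proof of Morris's Bound for Sampling Contingency Tables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Morris samples $m\times n$ contingency tables by rounding uniform points of a polytope until a nonnegative table appears. He proved that, for error parameter $\epsilon$, this takes $O(1/\epsilon)$ trials in expectation when the row sums are $\Omega(n^{3/2}m\log m)$ and the column sums are $\Omega(m^{3/2}n\log n)$. We give a short proof of this theorem, for the same algorithm, using one double count and Hoeffding's inequality. The proof also allows $\log m$ and $\log n$ in the hypotheses to be replaced by their square roots.

## 1. INTRODUCTION

### 1.1. The Problem

Fix $m,n\ge2$, and let $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ be vectors of positive integers with the same total. A *contingency table* with margins $r,c$ is an $m\times n$ matrix of nonnegative integers whose $i$th row sums to $r_i$ and whose $j$th column sums to $c_j$. These tables form a nonempty finite set $I(r,c)$, from which we wish to draw an almost uniform sample.

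### 1.2. Motivation

Diaconis and Efron [1] proposed judging an observed table by the rank of its chi-squared statistic among all tables with the same margins. Uniform samples allow this rank to be estimated when $I(r,c)$ is too large to list.

For large margins, a natural way to get such samples is to draw a point from a convex body, which can be done almost uniformly in polynomial time [2], and round it. The rounded matrix is rejected if it has a negative entry. The main difficulty is to show that rejection is not too frequent.

### 1.3. Results

Dyer, Kannan, and Mount [3] carried out this plan for $r_i=\Omega(n^2m)$ and $c_j=\Omega(m^2n)$, and Kannan and Vempala [5] studied it for general polytopes. Morris [6] found a rounding rule and a polytope for which the expected number of trials is $O(1/\epsilon)$ as soon as

$$r_i=\Omega(n^{3/2}m\log m),\qquad c_j=\Omega(m^{3/2}n\log n)\qquad\text{for all } i,j. \tag{1}$$

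Here $\epsilon$ bounds the distance of the output from uniform. We reprove this result, which is Theorem 2 of [6].

The only earlier proof we know is the original one. It bounds the volume that rounds to a lattice point by a weight function, the geometric mean of three Hoeffding bounds. It then imposes $m+n-1$ nonnegativity constraints in turn. The loss at each step is controlled by a weighted switching lemma, which compares consecutive level sets of an entry in two different ranges and estimates a quotient of the resulting sums.

Our proof needs no weight function and no analysis of the distribution of an entry. Allowing an entry to go one unit further below zero is equivalent to adding one to its row sum and its column sum. A double count shows that doing this in cell $(i,j)$ multiplies the number of tables by at most $(1+n/r_i)(1+m/c_j)$. Hence the number of lattice points grows at most exponentially as the constraints are relaxed. The volume that rounds to each new point decays at a Gaussian rate, and summing one series completes the proof.

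The algorithm and its uniformity estimate, Lemma 1(i) below, are Morris's. So is the idea behind our double count: his Lemma 3 uses the same $2\times2$ switch, chosen in proportion to the product of the two entries it decreases. What we add is to use this switch to compare plain counts of tables with *different* margins, which separates the counting from the tail estimate.

Our Theorem 2 needs only $\sqrt{\log m}$ and $\sqrt{\log n}$ in (1), and gives $\exp(O(\sqrt{\log(1/\epsilon)}))$ trials. We regard these as by-products. The same dependence on $\epsilon$ occurs at an intermediate step in [6], and the estimates there also appear to leave room for the square roots.

A recent preprint of OpenAI [7] gives a polynomial-time sampler for arbitrary margins, by a different and much more elaborate algorithm. It too uses the standard device of absorbing a shift of the entries into the margins, together with a switching bound on the probability of a small entry. That bound is nontrivial only for margins of order at least $(mn)^3$, so it does not cover the range (1).

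## 2. THE ALGORITHM

We recall the algorithm of [6]. All logarithms are natural, and inequalities between matrices are entrywise. As in [6], we first transpose and permute rows so that $m\le n$ and $r_m=\max_i r_i$.

Let $\mathcal A$ be the affine space of real $m\times n$ matrices with margins $r,c$. Call a cell $(i,j)$ *inner* if $i<m$ and $j<n$, and a *border* cell otherwise. The inner entries are free coordinates on $\mathcal A$, and we measure volume in these coordinates. To *round* $Y\in\mathcal A$, replace each inner entry by the nearest integer and recompute the border entries from the margins. Ties occur only on a null set, and the result is an integer matrix in $\mathcal A$.

Fix $0<\epsilon<1/2$. Define a matrix $b$ by setting $b_{ij}=0$ on inner cells and

$$b_{ij}=\sqrt{\tfrac12\,d_{ij}\log(1/p_{ij})}$$

on border cells, with the following parameters.

| border cell | $d_{ij}$ | $p_{ij}$ |
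|---|---|---|
| $(i,n)$ with $i<m$ | $n$ | $\epsilon/(4m)$ |
| $(m,j)$ with $j<n$ | $m$ | $\epsilon/(4n)$ |
| $(m,n)$ | $mn$ | $\epsilon/2$ |

The $p_{ij}$ sum to less than $\epsilon$. Let

$$K'=\{Y\in\mathcal A:\ Y_{ij}\ge-\tfrac12\text{ on inner cells},\ \ Y_{ij}\ge-b_{ij}\text{ on border cells}\}.$$

This is exactly the polytope of [6], where the three border values of $b$ are written $\sqrt{C_2n\log m}$, $\sqrt{C_3m\log n}$, and $\sqrt{C_1mn}$.

**Algorithm A.** Draw a uniform point of $K'$ and round it. Output the result if it lies in $I(r,c)$, and otherwise make a new independent trial.

For an integer matrix $X\in\mathcal A$, write $\mathrm{vol}(X)$ for the volume of the part of $K'$ that rounds to $X$. For $s\ge0$, put

$$J_s=\{X\in\mathcal A\cap\mathbf Z^{m\times n}:\ X\ge-sb\}.$$

These sets increase with $s$, starting from $J_0=I(r,c)$.

**Lemma 1.** *Let $X\in\mathcal A$ be an integer matrix.*

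*(i) If $X\in I(r,c)$, then $1-\epsilon\le\mathrm{vol}(X)\le1$.*

*(ii) If $k\ge1$ and $X\notin J_{k+1}$, then $\mathrm{vol}(X)\le\epsilon^{k^2}$.*

*Proof.* Let $U$ be the random matrix with all margins zero whose inner entries are independent and uniform on $[-\frac12,\frac12]$. Then

$$\mathrm{vol}(X)=\Pr(X+U\in K')\le 1.$$

Hoeffding's inequality [4] states that if $S$ is a sum of at most $d$ independent mean-zero variables in $[-\frac12,\frac12]$, then $\Pr(S>a)\le e^{-2a^2/d}$ for $a>0$. On a border cell, both $U_{ij}$ and $-U_{ij}$ are such sums, with $d=d_{ij}$. So for either sign and any $k\ge1$,

$$\Pr(\pm U_{ij}>kb_{ij})\le p_{ij}^{\,k^2}. \tag{2}$$

(i) If $X\ge0$, then $X+U\notin K'$ requires $U_{ij}<-b_{ij}$ on some border cell. By (2), this has probability at most $\sum p_{ij}<\epsilon$.

(ii) Some cell has $X_{ij}<-(k+1)b_{ij}$. If it is inner, then $X_{ij}\le-1$, so $X+U\in K'$ requires $U_{ij}\ge\frac12$, which has probability zero. If it is a border cell, then $X+U\in K'$ requires $U_{ij}>kb_{ij}$, which has probability at most $\epsilon^{k^2}$ by (2). ∎

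By part (i), each table is output with probability at least $(1-\epsilon)/|I(r,c)|$. The output is therefore within $\epsilon$ of uniform in total variation.

## 3. MAIN THEOREM

**Theorem 2.** *Let $D>0$ and $0<\epsilon<1/2$, and suppose that for all $i$ and $j$,*

$$r_i\ge Dn^{3/2}m\sqrt{\log m},\qquad c_j\ge Dm^{3/2}n\sqrt{\log n}.$$

*Put $B=11/D$. Then the expected number of trials of Algorithm A is at most*

$$8\exp\Big(\tfrac12B^2+2B\sqrt{\log(1/\epsilon)}\Big)\ \le\ \frac{8\,e^{3B^2/2}}{\epsilon}.$$

*In particular, it is $O(1/\epsilon)$ under (1).*

The last assertion follows from the first because $\log x\ge\sqrt{\log2}\,\sqrt{\log x}$ for $x\ge2$. The hypotheses are unaffected by the transposition and row permutation made in Section 2.

In view of Lemma 1, it remains to bound the growth of $|J_s|$. The next lemma does this for any positive margins. Write

$$\lambda_{ij}=\frac n{r_i}+\frac m{c_j}.$$

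**Lemma 3.** *For every nonnegative real $m\times n$ matrix $t$, the number of integer matrices $X\in\mathcal A$ with $X\ge-t$ is at most*

$$|I(r,c)|\,\exp\Big(\sum_{i,j}\lambda_{ij}t_{ij}\Big).$$

*Proof.* Fix a cell $(i,j)$, and obtain $r',c'$ from $r,c$ by adding one to $r_i$ and to $c_j$. We claim that

$$(r_i+1)(c_j+1)\,|I(r',c')|\ \le\ (r_i+n)(c_j+m)\,|I(r,c)|. \tag{3}$$

Let $E_{uv}$ be the matrix with a one in cell $(u,v)$ and zeros elsewhere. For any row $u$ and column $v$, consider

$$\Delta=E_{iv}+E_{uj}-E_{uv}.$$

If $u=i$ or $v=j$, then $\Delta=E_{ij}$; otherwise the three cells are distinct. In either case $\Delta$ has the same margins as $E_{ij}$, its entries are at most one, and it can be positive only at $(i,v)$ and $(u,j)$. So $X'\mapsto X=X'-\Delta$ maps the tables $X'\in I(r',c')$ with $X'_{iv}X'_{uj}>0$ injectively into $I(r,c)$, and it lowers no entry by more than one. Hence

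$$\sum_{X'\in I(r',c')}X'_{iv}X'_{uj}\ \le\sum_{X\in I(r,c)}(X_{iv}+1)(X_{uj}+1).$$

Summing over all $u$ and $v$ gives (3). In particular,

$$\frac{|I(r',c')|}{|I(r,c)|}\le\Big(1+\frac n{r_i}\Big)\Big(1+\frac m{c_j}\Big)\le e^{\lambda_{ij}}.$$

Now $X\mapsto X+\lfloor t\rfloor$ identifies the matrices we must count with the tables whose margins are $r,c$ plus the margins of $\lfloor t\rfloor$. These margins are reached from $r,c$ by taking the step above $\lfloor t_{ij}\rfloor$ times at each cell $(i,j)$. The margins only grow along the way, so each step at $(i,j)$ multiplies the count by at most $e^{\lambda_{ij}}$, with $\lambda_{ij}$ computed from the original margins. ∎

*Proof of Theorem 2.* Write $I=I(r,c)$, $\ell=\log(1/\epsilon)$, and $L=\sum_{i,j}\lambda_{ij}b_{ij}$. Lemma 3 gives $|J_s|\le e^{sL}|I|$. We first check that

$$L\le B\sqrt\ell. \tag{4}$$

Put $\alpha=m\sqrt{n\log m}$ and $\beta=n\sqrt{m\log n}$, so that $\alpha\le\beta$. The hypotheses say that $r_i\ge Dn\alpha$ and $c_j\ge Dm\beta$. The largest row sum satisfies $r_m\ge\frac1m\sum_jc_j\ge Dn\beta$. Thus, for all $i$ and $j$,

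$$\lambda_{in}\le\frac2{D\alpha},\qquad\lambda_{mj}\le\frac2{D\beta}.$$

For $x\ge2$, both $\ell$ and $\log x$ are at least $\log 2$, so

$$\log(4x/\epsilon)=2\log2+\log x+\ell\le\frac{4\,\ell\log x}{\log 2}\le6\,\ell\log x.$$

Hence, for $i<m$ and $j<n$,

$$b_{in}\le\frac{\alpha\sqrt{3\ell}}m,\qquad b_{mj}\le\frac{\beta\sqrt{3\ell}}n,\qquad b_{mn}\le\sqrt m\,b_{1n}\le\alpha\sqrt{3\ell}.$$

Each of the three kinds of border cell therefore contributes at most $2\sqrt{3\ell}/D$ in total to $L$. Since $6\sqrt3<11$, this proves (4).

The volume of $K'$ is the sum of $\mathrm{vol}(X)$ over all integer $X\in\mathcal A$. Each point of $J_2$ contributes at most one. By Lemma 1(ii), each point of $J_{k+2}\setminus J_{k+1}$ with $k\ge1$ contributes at most $e^{-k^2\ell}$, and a point lying in no $J_s$ contributes nothing. Using (4) and then $kB\sqrt\ell\le\frac12(B^2+k^2\ell)$, we get

$$\frac{\mathrm{vol}(K')}{|I|}\ \le\ \sum_{k\ge0}e^{(k+2)B\sqrt\ell-k^2\ell}\ \le\ e^{B^2/2+2B\sqrt\ell}\sum_{k\ge0}e^{-k^2\ell/2}.$$

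The last sum is at most $\sum_{k\ge0}2^{-k/2}<4$.

By Lemma 1(i), a trial succeeds with probability at least $|I|/(2\,\mathrm{vol}(K'))$. So the expected number of trials is at most $8e^{B^2/2+2B\sqrt\ell}$. The second bound in the theorem follows from $2B\sqrt\ell\le B^2+\ell$. ∎

As in [6], the theorem counts trials made with exactly uniform points of $K'$, whereas convex-body samplers are only approximate. Let $q$ be the success probability of an exact trial, and suppose that each point is instead drawn within total variation distance $\delta\le\epsilon q$ of uniform. A trial then succeeds with probability at least $q/2$, and the law of the output moves by at most $2\delta/q\le2\epsilon$. For fixed $D$, Theorem 2 allows $\delta$ of order $\epsilon^2$. Under its hypotheses, then, an expected $O(1/\epsilon)$ calls to a polynomial-time convex-body sampler produce a table within $3\epsilon$ of uniform.
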